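# Learning Deterministically Recognizable Tree Series from Inexact Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that deterministic weighted tree automata (wta) can be learned from a minimally adequate teacher even if every coefficient is wrong. Weights are real and written additively, like logarithms of probabilities. The taught series is arbitrary, except that it lies within $\varepsilon$ of some deterministic wta with $n$ states. In expected polynomial time, our algorithm returns a deterministic wta with at most $n$ states whose error on every tree $t$ is at most $\mathcal O(rn^3\varepsilon)+\gamma\cdot\mathrm{size}(t)$. Here $r$ is the maximal rank, and $\gamma>0$ may be chosen far below $\varepsilon$. If the unknown wta has integer weights, then the second term disappears. The exact learner of [Maletti: *Learning Deterministically Recognizable Tree Series — Revisited*, CAI 2007] thus has a robust counterpart in which the errors of the teacher do not accumulate over the input.

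## 1 Introduction

We give a learning algorithm for tree series that are only approximately recognizable by a deterministic weighted tree automaton (wta). The setting is the query learning of Angluin [1]. The learner may ask for the coefficient of a tree, and it may submit an automaton, which the teacher approves or refutes by a counterexample. Drewes and Vogler [4] learn deterministic all-accepting wta over semifields in this model, and Maletti [10] learns all deterministic wta over semifields; see also [13] for strings. Nondeterministic wta over fields are treated in [7, 11].

All of these algorithms need exact coefficients. The learner of [10] merges two trees if certain quotients of coefficients are equal, and it uses such quotients as transition weights. A teacher that stands for a measured system or a trained statistical model will satisfy none of these equalities. Comparing with a tolerance does not solve the problem. A weight computed from inexact coefficients is about as wrong as they are, and this error is paid at every use of the transition. Likewise, two states whose difference is smaller than the noise can cause an unbounded error once they are merged (see Example 4).

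We show that this loss can be avoided. Let $r$ be the maximal rank of the alphabet $\Sigma$, and let $s$ bound the size of the counterexamples. Suppose that the taught series $\psi$ differs on every tree by at most $\varepsilon$ from a deterministic wta $M$ with $n$ states. Our learner returns a deterministic wta with **at most $n$ states** and the following guarantees.

- For any chosen $\gamma>0$, its error on every tree $t$ is at most $300rn^3\varepsilon+\gamma\cdot\mathrm{size}(t)$. The expected time is polynomial in $\mathrm{card}(\Sigma)n^r$, $s$, and $\varepsilon/\gamma$ (Theorem 21).
- If $M$ has integer transition weights and $\varepsilon\ge1$, then its error on every tree, however large, is at most $300rn^3\varepsilon$. The expected time is polynomial in $\mathrm{card}(\Sigma)n^r$, $s$, and $\varepsilon$ (Theorem 23).

The deviation of $\psi$ from $M$ need not be random. We assume no separation between states, no mixing property, and no bound on the weights. For arbitrary real weights, $\gamma=0$ is impossible (Proposition 22).

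To our knowledge, both statements are new even for strings. Weiss, Goldberg, and Yahav [16] extract deterministic probabilistic automata using a tolerance on next-symbol probabilities, so their accuracy guarantee is one per symbol. Golowich, Liu, and Shetty [6] learn the larger class of models of approximately low logit rank. Their learner is improper and works at a fixed string length, and its total variation error bound grows with that length. Michaliszyn and Otop [12] study approximate learning of limit-average automata from exact conditional expectations. The behavior of Angluin's algorithm under noise is examined experimentally in [9].

Three ingredients replace the exact arithmetic of [10]. First, a coarse observation table detects all differences that are well above the noise level. Second, we place trees into a common random environment, in which the noise averages to almost the same value for all of them. What remains is a deterministic series with the transitions of $M$, but with unknown starting states and final weights. Third, these unknowns change whenever the table grows, so earlier measurements cannot be reused. We therefore measure progress by a potential that does not depend on them.

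The paper has five further sections. Section 2 fixes notation and proves the averaging lemma. Section 3 recalls wta and classifies states by how often they can occur in a tree. Section 4 contains the learner and its correctness proof, and Sect. 5 follows it through an example. Section 6 bounds the running time and treats integer weights.

## 2 Preliminaries

We write $[l,u]$ for the set of integers from $l$ to $u$. Let $\Sigma$ be a finite ranked alphabet with at least one nullary symbol and maximal rank $r\ge1$. The set of trees over $\Sigma$ is $T_\Sigma$, and $\mathrm{size}(t)$ is the number of nodes of $t$. For a set $T$ of trees, $\Sigma(T)$ contains all $\sigma(t_1,\dots,t_k)$ with $\sigma\in\Sigma$ of rank $k\ge0$ and $t_1,\dots,t_k\in T$.

Let $\Box$ be a new nullary symbol, the *hole*, and let $\#Z$ be the number of holes in a tree $Z$. We call $Z$ a *multi-context* if $\#Z\ge1$ and a *context* if $\#Z=1$. The tree $Z[t]$ results from substituting $t$ for every hole.

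As in [11], the learner stores trees, and passes them to the teacher, as directed acyclic graphs (dags) with shared subtrees. For $r=1$ this is no compression. We use a random access machine with unit cost for arithmetic on weights, for queries, and for uniform choices from a finite range.

The following lemma is our means of removing noise. It rests on the standard fact that a bounded martingale moves little at a random time. The same principle is used for prediction in adversarial sequences [5, 14]. For a finite nonempty set $X$ of contexts, a *random $X$-context of length $l$* is a composition $x_l[\cdots x_2[x_1]\cdots]$ of independent uniform elements of $X$. For $l=0$ it is $\Box$.

**Lemma 1.** *Let $N\colon T_\Sigma\to[-\varepsilon,\varepsilon]$ be any real-valued mapping, let $t_0\in T_\Sigma$ and $\beta,\eta>0$, and let $L\ge 8\,\mathrm{card}(X)\varepsilon^2/(\beta\eta^2)$ be a positive integer. Draw $i\in[1,L]$ uniformly. Then draw independent random $X$-contexts $c$ of length $i-1$ and $c_1,\dots,c_L$ of length $L-i$, and let $t=c[t_0]$. With probability at least $1-\beta$ there is a real $\kappa$ with $|\kappa|\le\varepsilon$ such that*

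$$\Big|\frac1L\sum_{j=1}^L N(c_j[x[t]])-\kappa\Big|\le\eta\qquad\text{for every }x\in X .$$

*Proof.* Let $x_1,\dots,x_L$ be independent and uniform in $X$. Let $W_l$ be the conditional expectation of $N(x_L[\cdots x_1[t_0]\cdots])$ given $x_1,\dots,x_l$. Martingale differences are orthogonal, so

$$\sum_{l=1}^L\mathbb E(W_l-W_{l-1})^2=\mathrm{Var}(W_L)\le\varepsilon^2 .$$

We may take $c$ to be the composition of $x_1,\dots,x_{i-1}$. Given $i$ and these elements, let $g(x)$ be the expectation of $N(c_1[x[t]])$, and let $\kappa$ be the mean of $g$ over $X$. Then $W_{i-1}=\kappa$ and $W_i=g(x_i)$. Since $i$ is uniform,

$$\mathbb E\sum_{x\in X}(g(x)-\kappa)^2\le \mathrm{card}(X)\,\varepsilon^2/L .$$

By Markov's inequality, with probability at least $1-\beta/2$ all $g(x)$ are within $\eta/2$ of $\kappa$. Given $i$ and $t$, the average in the statement has expectation $g(x)$ and variance at most $\varepsilon^2/L$. By Chebyshev's inequality and a union bound, with probability at least $1-\beta/2$ it is within $\eta/2$ of $g(x)$ for all $x$. □

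It is important that the same $t$ and the same $c_1,\dots,c_L$ serve all $x\in X$.

## 3 Weighted Tree Automata

A *tree series* is a mapping $\psi\colon T_\Sigma\to\mathbb R\cup\{\infty\}$. A deterministic wta has at most one run on a tree, so only the multiplication of the semifield matters. By taking negative logarithms, our notation therefore covers the nonnegative reals as well as the tropical semifield. The value $\infty$ is the zero of the semifield, and an additive error $\varepsilon$ is an error by a factor $\exp(\varepsilon)$ in a probability.

**Definition 2 (cf. [10, Definitions 1 and 3]).** *A* deterministic wta *$M=(Q,\delta,\mu,f)$ consists of a finite set $Q$ of states, mappings $\delta_\sigma\colon Q^k\to Q$ and $\mu_\sigma\colon Q^k\to\mathbb R$ for every $\sigma\in\Sigma$ of rank $k$, and final weights $f\colon Q\to\mathbb R\cup\{\infty\}$. For $t=\sigma(t_1,\dots,t_k)$ let*

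$$\delta(t)=\delta_\sigma(\delta(t_1),\dots,\delta(t_k)),\qquad h(t)=\mu_\sigma(\delta(t_1),\dots,\delta(t_k))+\sum_{i=1}^kh(t_i).$$

*The recognized series is given by $S(M)(t)=h(t)+f(\delta(t))$.*

Our automata are complete, so a sink, if one is needed, counts as a state. Finite final weights can be pushed into the transitions without adding states. We will often use the following fact, which is immediate by induction on the multi-context $Z$:

$$\delta(Z[t])\ \text{ and }\ h(Z[t])-\#Z\cdot h(t)\ \text{ depend only on }Z\text{ and }\delta(t).\tag{1}$$

**Definition 3.** *A deterministic wta $H$ is* $(\Delta,\gamma)$-close *to $\psi$ if, for every tree $t$, either $S(H)(t)=\psi(t)=\infty$, or both values are finite and*

$$|S(H)(t)-\psi(t)|\le\Delta+\gamma\cdot\mathrm{size}(t).$$

*A tree that violates this condition is a* counterexample.

*Example 4.* Let $\Sigma$ consist of a nullary symbol $\alpha$ and unary symbols a and b. We read trees as strings, starting at the leaf. Let $0<\lambda\le\varepsilon$, and let $M$ charge $\lambda$ for every factor ab. It has two states: A after the letter a, and O otherwise. This series is a counting quasimorphism in the sense of Brooks [2]. Let $\psi$ be $S(M)$ rounded down to a multiple of $\varepsilon$.

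All trees of size below $\varepsilon/\lambda$ have coefficient 0. Moreover, $|\psi(vw)-\psi(v)-\psi(w)|\le3\varepsilon$ for all strings $v$ and $w$, which noise on top of a one-state wta could produce as well. Nevertheless, one state is not enough. If a one-state wta with letter weights $\mu_{\rm a}$ and $\mu_{\rm b}$ is $(\Delta,\gamma)$-close to $\psi$, then the strings ${\rm a}^k$, ${\rm b}^k$, and $({\rm ab})^k$ for $k\to\infty$ give

$$|\mu_{\rm a}|\le\gamma,\qquad|\mu_{\rm b}|\le\gamma,\qquad|\mu_{\rm a}+\mu_{\rm b}-\lambda|\le2\gamma .$$

Hence $\gamma\ge\lambda/4$. ∎

A tree that can be inserted many times side by side can be measured accurately, because the error is shared among the copies. We now determine where this is possible. Let $R$ be a complete deterministic unweighted tree automaton, and let $R(t)$ be the state it reaches on $t$. We assume that its states are themselves trees, with $R(e)=e$. Two states belong to the same *component* if each is reached from the other by a context. Fix an integer $K\ge1$.

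**Definition 5.** *The* width *$\mathrm{wd}(e)$ of a state $e$ is the supremum of $\#Z$ over all multi-contexts $Z$ such that $R$ accepts $Z[e]$. It is $0$ if there is no such $Z$. The state is* dead *if $\mathrm{wd}(e)=0$ and* live *otherwise. A live state is* wide *if $\mathrm{wd}(e)\ge K$ and* narrow *otherwise. Let $m(e)=\min(\mathrm{wd}(e),K)$.*

**Lemma 6.**

1. *If $e'=R(c[e])$ for a context $c$, then $\mathrm{wd}(e)\ge\mathrm{wd}(e')$. In particular, the width is constant on each component.*
2. *In an accepted tree, at most $\mathrm{wd}(e)$ pairwise incomparable nodes have states in the component of $e$.*
3. *If $e=R(\sigma(e_1,\dots,e_k))$ is live and $e_i$ lies in the component of $e$, then $\mathrm{wd}(e_j)=\infty$ for all $j\ne i$.*
4. *In time polynomial in $K$ and the size of $R$, we can compute all $m(e)$ and, for each live $e$, a multi-context $Z_e$ such that $\#Z_e\ge m(e)$ and $R$ accepts $Z_e[e]$.*

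*Proof.* For the first item, replace $Z$ by $Z[c]$. For the second, replace the subtree at each of the nodes by a context that leads from $e$ to the state of that node.

For the third, let $c$ be a context that leads from $e$ to $e_i$. Let $W_0=e$. Obtain $W_{l+1}$ from $\sigma(e_1,\dots,e_k)$ by putting $c[W_l]$ in position $i$ and $\Box$ in position $j$. Then $\#W_l=l$ and $R(W_l[e_j])=e$, and $e$ is live.

For the last item, fix $e$. For every state $e'$ we maintain a tree $W(e')$, possibly with holes, such that $R(W(e')[e])=e'$. Initially $W(e)=\Box$, and $W(e')=e'$ for $e'\ne e$. While some transition $\sigma(e_1,\dots,e_k)\to e'$ satisfies $\#W(e')<\min(K,\sum_i\#W(e_i))$, we replace $W(e')$ by $\sigma(W(e_1),\dots,W(e_k))$. Each state is updated at most $K$ times, and each update creates one dag node. At the end, induction on $W$ shows that $R(W[e])=e'$ implies $\#W(e')\ge\min(K,\#W)$. Among the $W(e')$ with $e'$ final, we take one with the most holes. □

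We write $m(C)$ for the common value of $m$ on a component $C$. For each narrow component $C$ we fix a *base* $e_C\in C$. For each $e\in C$ we fix a context $g_e$ with $R(g_e[e])=e_C$, obtained from a shortest path of transitions with states of $R$ as side trees. Finally, we add a nullary symbol $*_C$, called a *star*, and set $R(*_C)=e_C$.

**Definition 7.** *A transition $\sigma(e_1,\dots,e_k)\to e$ with $e$ live is* inner *if $e$ is wide or some $e_i$ lies in the component of $e$. Otherwise it is an* entry *transition. A* piece *is a tree over $\Sigma$ and the stars in which all $\Sigma$-labeled nodes use inner transitions.*

**Lemma 8.** *The pieces with a wide state are exactly the trees of $T_\Sigma$ with a wide state. The pieces with state in a narrow component $C$ are exactly the trees $v[*_C]$, where $v$ is a context over $\Sigma$ with $R(v[e_C])\in C$. Every live state is the state of a piece. For a piece $x$ and a context $y$, whether $y[x]$ is a piece depends only on $y$ and $R(x)$.*

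*Proof.* By Lemma 6(1), all children of a wide node are wide. By Lemma 6(3), an inner transition into a narrow component $C$ has exactly one child in $C$, and its other children are wide. Also, a path that starts and ends in $C$ stays in $C$. This proves the two descriptions, which imply the third claim. The last claim is immediate from Definition 7. □

## 4 Learning Algorithm

Fix a tree series $\psi$, an integer $n\ge2$, and reals $\varepsilon,\gamma>0$. We assume that some deterministic wta $M=(Q,\delta,\mu,f)$ with at most $n$ states is $(\varepsilon,0)$-close to $\psi$. The symbols $\delta$ and $h$ always refer to $M$, which occurs only in the analysis. The learner knows $n$, $\varepsilon$, and $\gamma$, and uses the constants

$$\Delta=300rn^3\varepsilon,\qquad \eta=\frac{\gamma}{32},\qquad K=\Big\lceil\frac\varepsilon\eta\Big\rceil,\qquad B=16n^2,\qquad\beta=\frac1{16n^9}.$$

The teacher answers the following questions.

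1. *Coefficient queries:* For a tree $t$, the answer is $\psi(t)$.
2. *Equivalence queries:* For a deterministic wta $H$, the answer is $\perp$ if $H$ is $(\Delta,\gamma)$-close to $\psi$, and a counterexample otherwise.

The series $\psi$ is fixed before the learner makes its random choices. The counterexamples may be chosen adaptively.

We begin with the coarse table. A *test* is a mapping $\theta$ from $T_\Sigma$ to a finite set that can be evaluated by coefficient queries. It is *sound* if $\theta(t)$ depends only on $\delta(t)$. The test $\theta_0$, which tells whether $\psi(t)$ is finite, is sound. If $\theta$ is sound, then so is $t\mapsto\theta(Z[t])$ for every multi-context $Z$.

**Definition 9 (cf. [10, Definition 8]).** *An* observation table *$(E,\Theta)$ consists of a finite set $E\subseteq\Sigma(E)$ of trees and a finite set $\Theta\ni\theta_0$ of tests such that every tree of $\Sigma(E)$ agrees on $\Theta$ with exactly one element of $E$. These elements define the transitions of an automaton $R$ with state set $E$, in which $e$ is final if $\psi(e)$ is finite. A* conflict *is a pair of a test $\theta$, not necessarily in $\Theta$, and a tree $t$ with $\theta(t)\ne\theta(R(t))$.*

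Clearly $R(e)=e$ for all $e\in E$. If all tests of $\Theta$ are sound, then $\mathrm{card}(E)\le n$. To *complete* a pair $(E,\Theta)$, we repeatedly add to $E$ a tree of $\Sigma(E)$ that agrees with no element of $E$. The next lemma is contradiction backtracking [15, 3, 10], carried out on a dag.

**Lemma 10.** *From a conflict $(\theta,t)$ we can compute a multi-context $Z$ such that adding the test $t'\mapsto\theta(Z[t'])$ and completing the table strictly enlarges $E$.*

*Proof.* Visit the dag nodes of $t$, children first, and replace each by its state. Every step turns a tree $Z[z]$ with $z\in\Sigma(E)$ into $Z[R(z)]$. The sequence leads from $t$ to $R(t)$, so some step changes the value of $\theta$. The test built from that step separates $z$ from $R(z)$, and $\Theta$ already separates $z$ from the rest of $E$. □

Whenever the learner receives the coefficient $\infty$ for a tree that $R$ accepts, it has a conflict with the test $\theta_0$ and interrupts its current computation. All coefficients in the formulas below belong to accepted trees, so we may treat them as finite once they have been queried. A second source of conflicts is the following.

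**Definition 11.** *A* probe *$(Z,Z',k)$ consists of an integer $k\ge1$ and two multi-contexts with at least $k$ holes each. Let*

$$\tau(t)=\frac{\psi(Z[t])}{\#Z}-\frac{\psi(Z'[t])}{\#Z'}$$

*whenever both coefficients are finite. At a tree $t$ such that $R$ accepts $Z[t]$ and $Z'[t]$, the probe* passes *if $|\tau(t)-\tau(R(t))|\le B\varepsilon/k$, and it* fails *otherwise.*

A failed probe is turned into a discrete test by a random threshold. This device is familiar from reproducible learning [8].

**Lemma 12.** *From a failed probe we can draw a conflict whose test is sound with probability at least $1-1/(4n)$.*

*Proof.* Divide the interval between $\tau(t)$ and $\tau(R(t))$ into $4n^2$ equal parts, and draw one of their midpoints. The new test reports whether $\tau$ is undefined, above this threshold, or not above it. Together with $t$, it forms a conflict.

By (1), whether $\tau(t')$ is defined depends only on $q=\delta(t')$. If it is defined, then the terms $h(t')$ cancel, and $\tau(t')$ lies within $2\varepsilon/k$ of a number $\tau^*(q)$. Thus the test is sound unless the threshold is within $2\varepsilon/k$ of some $\tau^*(q)$. The midpoints are more than $4\varepsilon/k$ apart, so at most $n$ of the $4n^2$ choices are bad. □

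We now apply Sect. 3 to $R$. For a tree $t$ with live state $e=R(t)$, let

$$\nu(t)=\psi(Z_e[t])/\#Z_e .$$

By (1), there are mappings $o\colon E\times Q\to\mathbb R\cup\{\infty\}$ and $N\colon T_\Sigma\to\mathbb R$ such that

$$\nu(t)=h(t)+o(e,\delta(t))+N(t),\qquad|N(t)|\le\varepsilon/m(e).\tag{2}$$

We set $N(t)=0$ if $\nu(t)$ is infinite or $R(t)$ is dead.

For a context $d$ such that $e'=R(d[t])$ is live, let $I_d(t)=\nu(d[t])-\nu(t)$. To *check $d$ at $t$* means to run the probe $(Z_{e'}[d],Z_e,m(e'))$ at $t$. This is a probe by Lemma 6(1), and it passes exactly if

$$|I_d(t)-I_d(R(t))|\le B\varepsilon/m(e').\tag{3}$$

On wide states the noise in (2) is at most $\eta$. On narrow states we reduce it with Lemma 1. The learner keeps a set $U$ of pieces, which contains the stars, and a set $Y\ni\Box$ of contexts over $\Sigma$ and the stars. The *pool* $\Pi$ consists of all pieces $y[x]$ with $y\in Y$ and $x\in U\cup\Sigma(U)$.

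**Definition 13.** *Let $L=\lceil8\,\mathrm{card}(\Pi)\varepsilon^2/(\beta\eta^2)\rceil$. For every narrow component $C$, perform the experiment of Lemma 1 with $t_0=e_C$ and*

$$X=\{g_{R(x)}[v]\mid x=v[*_C]\in\Pi\}.$$

*Call the resulting tree $t_C$ and the resulting contexts $c_{C,1},\dots,c_{C,L}$. For a piece $x$, let $\hat x\in T_\Sigma$ be obtained by replacing its star $*_C$, if any, by $t_C$. Let $e=R(x)$. If $e$ is wide, then let $F(x)=\nu(x)$. If $e$ lies in the narrow component $C$, then let $d_{e,j}=c_{C,j}[g_e]$ and*

$$F(x)=\nu(e)+\frac1L\sum_{j=1}^L\big(\nu(d_{e,j}[\hat x])-\nu(d_{e,j}[e])\big).$$

*The sample is* good *if the conclusion of Lemma 1 holds, for the mapping $N$ of (2), in every narrow component.*

All contexts in $X$ lead from $e_C$ to $e_C$. Hence $R(t_C)=e_C$ and $R(\hat x)=R(x)$, and the definition makes sense. Both $N$ and $X$ are determined before the sample is drawn. If $\mathrm{card}(E)\le n$, the sample is therefore good with probability at least $1-n\beta$, whatever happened earlier. For a piece with narrow state $e$, the definition can be rewritten as

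$$F(x)-\nu(\hat x)=\frac1L\sum_{j=1}^L\big(I_{d_{e,j}}(\hat x)-I_{d_{e,j}}(e)\big).\tag{4}$$

**Lemma 14.** *For a good sample there is a mapping $V\colon E\times Q\to\mathbb R$ such that*

$$F^*(x)=h(\hat x)+V(R(x),\delta(\hat x))$$

*has the following properties for every piece $x$ for which all coefficients in $F(x)$ are finite.*

1. *If $x\in\Pi$ or $R(x)$ is wide, then $|F(x)-F^*(x)|\le\eta$.*
2. *If $R(x)$ lies in a narrow component $C$, then $|F(x)-F^*(x)|\le2\varepsilon/m(C)$.*

*Proof.* For wide states take $V=o$ and use (2). Let $e=R(x)$ lie in a narrow component $C$. By (1) and (2),

$$F(x)=h(\hat x)+V_0(e,\delta(\hat x))+\frac1L\sum_{j=1}^LN(d_{e,j}[\hat x])$$

for some mapping $V_0$. The last term has absolute value at most $\varepsilon/m(C)$. For $x=v[*_C]\in\Pi$ we have $d_{e,j}[\hat x]=c_{C,j}[g_e[v[t_C]]]$, so this term is within $\eta$ of the constant $\kappa$ of Lemma 1. We may assume $|\kappa|\le\varepsilon/m(C)$, since moving $\kappa$ to the nearest point of this range only brings it closer. Take $V=V_0+\kappa$. Values of $V$ that are still undefined or infinite are set to 0. □

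So $F$ is, on the pool, within $\eta$ of a series that is computed by the transitions of $R$ and $M$. The states $\delta(t_C)$ and the mapping $V$ are unknown and vary with the sample.

For pieces $x,x'\in U\cup\Sigma(U)$ with $R(x)=R(x')$, we define the *distance*

$$\mathrm{dist}(x,x')=\max_y\big|\big(F(y[x])-F(x)\big)-\big(F(y[x'])-F(x')\big)\big|,$$

where $y$ ranges over the contexts of $Y$ such that $y[x]$ is a piece. Pieces with different states have distance $\infty$. The triangle inequality holds. By (1), the value $F^*(y[x])-F^*(x)$ depends on $x$ only through $R(x)$ and $\delta(\hat x)$. For a good sample we conclude:

$$R(x)=R(x')\ \text{ and }\ \delta(\hat x)=\delta(\hat x')\quad\Longrightarrow\quad\mathrm{dist}(x,x')\le4\eta .\tag{5}$$

Let $P$ be a maximal subset of $U$ with pairwise distances greater than $4\eta$. We call $P$ *closed* if every piece $z\in\Sigma(P)$ has an element $P(z)\in P$ at distance at most $8\eta$. In that case, for every piece $x$ some element of $P$ has the state $R(x)$. For stars this holds by maximality, and for the other pieces it follows by induction from closedness. By Lemma 8, we can thus fix for each live state $e$ an element $u_e\in P$ with $R(u_e)=e$.

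**Definition 15 (cf. [10, Definition 11]).** *Let $P$ be closed. The states of the wta $H$ are the elements of $P$ and, if $R$ has a dead state, a sink. Let $z=\sigma(u_1,\dots,u_k)\in\Sigma(P)$, and let $\sigma(e_1,\dots,e_k)\to e$ be the transition of $R$ at its root.*

- *If it is inner, then $H$ moves to $P(z)$ with weight $F(z)-\sum_iF(u_i)$.*
- *If it is an entry transition, then $H$ moves to $u_e$ with weight $\nu(\sigma(e_1,\dots,e_k))-\sum_i\nu(e_i)$.*

*All other transitions lead to the sink with weight $0$. A state $u\in P$ such that $e=R(u)$ is final has the final weight $\psi(e)-\nu(e)$. All other final weights are $\infty$.*

On a tree $t$ with live state, $H$ reaches some $u\in P$ with $R(u)=R(t)$. Hence $S(H)(t)$ is finite exactly if $R$ accepts $t$.

Algorithm 1 shows one *attempt* of the learner. An iteration of the outer loop is a *phase*, and an iteration of the inner loop is a *round*. The attempt is abandoned as soon as $E$ has more than $n$ elements, $H$ has more than $n$ states, or $4n^8$ rounds have passed without success. The learner repeats attempts until one returns.

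**Algorithm 1** One attempt to learn $\psi$

```
 1  (E,Θ) ← completion of (∅,{θ₀})
 2  loop
 3     compute R and the Z_e, e_C, g_e;  U ← set of stars;  Y ← {□}
 4     repeat
 5        draw a new sample and evaluate F on the pool
 6        P ← maximal subset of U with pairwise distances > 4η
 7        if some piece z ∈ Σ(P) has distance > 8η from all of P then
 8           U ← U ∪ {z}
 9        else
10           for u ∈ P and θ ∈ Θ, see whether (θ,û) is a conflict
11           construct H;  t ← answer to the equivalence query for H
12           if t = ⊥ then return H else Y ← Y ∪ EXAMINE(t)
13     until a conflict occurs        {a conflict ends the round at once}
14     enlarge the table by Lemma 10
```

To describe EXAMINE, we decompose a tree $t$ that $R$ accepts. Take a node that uses an entry transition, and let $t_0$ be its subtree and $C$ the component of its state. Move upwards as long as the states stay in $C$. The subtree at the last such node has the form $v[t_0]$, and we call $(v,t_0)$ a *segment* of type $C$. A subtree with a wide state is *loose* if it is $t$ itself or if its parent uses an entry transition. By Lemma 6(1) and (3), every node of $t$ belongs to exactly one of the following parts: the root of some $t_0$, the $\Sigma$-labeled nodes of some $v$, or a loose subtree. The top nodes of distinct segments of one type are incomparable. By Lemma 6(2),

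$$t\text{ has at most }m(C)\text{ segments of type }C.\tag{6}$$

Each segment and each loose subtree has a *reduction* $x_0,\dots,x_\ell$, which is a sequence of pieces. For a segment $(v,t_0)$, let $u=u_{R(t_0)}$ and $x_0=v[u]$, and visit the $\ell$ $\Sigma$-labeled nodes of $v$. For a loose subtree, let $x_0$ be that subtree, and visit all of its $\ell$ nodes. Children are visited first. The $i$th visited node then carries a piece $z_i\in\Sigma(P)$, which we replace by $P(z_i)$. Thus

$$x_{i-1}=y_i[z_i]\qquad\text{and}\qquad x_i=y_i[P(z_i)]$$

for a context $y_i$, and $x_\ell\in P$. These replacements are exactly the transitions that $H$ uses at the corresponding nodes of $t$.

**Algorithm 2** The EXAMINE function

```
 1  if (θ₀,t) is a conflict then report it      {otherwise R accepts t}
 2  run the probe (□, Z_R(t), 1) at t
 3  for every segment (v,t₀), with t₀ = σ(t₁,…,t_k) and u = u_R(t₀), do
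 4     check σ(R(t₁),…,R(t_{i-1}),□,t_{i+1},…,t_k) at t_i, for i ∈ [1,k]
 5     check v at t₀ and at û
 6     check d_{R(x),j} at x̂, for x ∈ {u, v[u]} and j ∈ [1,L]
 7  return the contexts y_i of all reductions
```

Any failed probe is converted into a conflict by Lemma 12.

We next define the potential that bounds the length of a phase. Whenever $M$ is run on a tree with a star or a hole, we prescribe states for these leaves and give them the weight 0.

A triple $(e,p,q)\in E\times Q^2$ is *reached* if there is a $u\in U$ with $R(u)=e$ on which $M$ reaches $q$ when the star of $u$, if any, has state $p$.

A *slot* is a tuple $(e,e',p,q,q',\bar q,\bar q')\in E^2\times Q^5$. It collects real numbers as follows. Take any $y\in Y$ that turns pieces with state $e$ into pieces with state $e'$. Give its star, if any, the state $p$, and run $M$ on $y$ twice, with state $q$ and with state $q'$ at the hole. If the runs end in $\bar q$ and $\bar q'$, respectively, then the weight of the first run minus the weight of the second belongs to the slot. The *status* of a slot is 0 if it is empty, 1 if it is nonempty and has diameter at most $20\eta$, and 2 otherwise.

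The *potential* is the number of reached triples plus the sum of all statuses. It is at most $n^3+2n^7$. It does not depend on the current sample, and it never decreases during a phase.

**Lemma 16.** *Consider a round with a good sample. If Line 8 of Algorithm 1 is executed, then the potential increases. If $H$ is constructed and all tests of $\Theta$ are sound, then $H$ has at most $n$ states.*

*Proof.* Every element of $U$ is within $4\eta$ of $P$. So the piece $z$ of Line 8 has distance greater than $4\eta$ from all of $U$. By (5), no $u\in U$ satisfies both $R(u)=R(z)$ and $\delta(\hat u)=\delta(\hat z)$. Let $p=\delta(t_C)$ if $z$ contains $*_C$, and let $p$ be arbitrary otherwise. Then $(R(z),p,\delta(\hat z))$ is reached for the first time.

For the second claim, let $u,u'\in P$ be distinct. If $R(u)=R(u')$, then $\delta(\hat u)\ne\delta(\hat u')$ by (5). Otherwise a test of $\Theta$ separates $R(u)$ from $R(u')$. By Line 10 it separates $\hat u$ from $\hat u'$, and soundness gives the same conclusion. In the same way, $\delta(\hat u)\ne\delta(e)$ for every dead $e\in E$. So the states of $H$ inject into $Q$. □

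**Lemma 17.** *Suppose that the sample is good and that the contexts returned by* EXAMINE *change no status. Consider a reduction, let $\omega$ be the total weight of its transitions in $H$, and let*

$$\rho_i=F^*(x_{i-1})-F^*(x_i)-F(z_i)+F(P(z_i)).$$

*Then $|\rho_i|\le30\eta$ for all $i\in[1,\ell]$, and*

$$F^*(x_0)-F(u)-\omega=F^*(x_\ell)-F(x_\ell)+\sum_{i=1}^\ell\rho_i ,\tag{7}$$

*where the term $F(u)$ is omitted for a loose subtree.*

*Proof.* Fix $i$, and write $z=z_i$ and $z'=P(z_i)$. Consider the slot to which $y_i$ contributes with $e=R(z)$, $e'=R(y_i[z])$, $q=\delta(\hat z)$, and $q'=\delta(\hat z')$. Here we take $p=\delta(t_C)$ if $e'$ lies in a narrow component $C$, and any $p$ otherwise. If a context $y$ contributes the number $D(y)$ to this slot, then

$$F^*(y[z])-F^*(y[z'])=D(y)+h(\hat z)-h(\hat z')+V(e',\bar q)-V(e',\bar q').$$

Indeed, if $y$ contains a star, then it is $*_C$, and the weight $h(t_C)$ cancels. So the left-hand side is $D(y)$ plus a constant that does not depend on $y$.

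Suppose that $y$ was in $Y$ before the call. Then $y[z]$ and $y[z']$ are in the pool. By $\mathrm{dist}(z,z')\le8\eta$ and Lemma 14, the left-hand side is within $10\eta$ of $F(z)-F(z')$. Hence the slot had status 0 or 1. It is nonempty after $y_i$ is added, and its status has not changed, so the status was and remains 1. Thus $D(y_i)$ is within $20\eta$ of $D(y)$ for some old context $y$. This gives $|\rho_i|\le30\eta$.

For $\ell=0$, equation (7) is trivial. Otherwise, each $P(z_i)$ with $i<\ell$ is used exactly once as a child in a later step, and so is $u$ in the case of a segment. Definition 15 yields

$$\omega=\sum_{i=1}^\ell\big(F(z_i)-F(P(z_i))\big)+F(x_\ell)-F(u).$$

Summing the $\rho_i$ now proves (7). □

**Lemma 18.** *If the sample is good and* EXAMINE$(t)$ *returns without a conflict, then the returned contexts increase the potential.*

*Proof.* Assume that no status changes. We show that $t$ is not a counterexample. For $t_0=\sigma(t_1,\dots,t_k)$, let $J(t_0)=\nu(t_0)-\sum_i\nu(t_i)$. The decomposition of $t$ gives the telescoping sum

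$$\psi(t)=\big(\psi(t)-\nu(t)\big)+\sum_{(v,t_0)}\big(J(t_0)+I_v(t_0)\big)+\sum_{t'\text{ loose}}\nu(t').$$

We compare each term with the weight that $H$ assigns to the same part of $t$. Line numbers refer to Algorithm 2.

1. By Line 2, the final weight differs from $\psi(t)-\nu(t)$ by at most $B\varepsilon$.

2. Consider a segment of type $C$, and let $m=m(C)$. Its entry transition has weight $J(\sigma(R(t_1),\dots,R(t_k)))$. If $d_i$ is the $i$th context of Line 4, then $J(t_0)$ minus this weight equals $\sum_i\big(I_{d_i}(t_i)-I_{d_i}(R(t_i))\big)$. By (3), the error is at most $rB\varepsilon/m$.

3. For the same segment, we pass from $I_v(t_0)$ to $\omega$ in four steps.
   - By Line 5 and (3), $I_v(t_0)$ is within $2B\varepsilon/m$ of $I_v(\hat u)=\nu(\hat x_0)-\nu(\hat u)$.
   - By Line 6, (3), and (4), this is within $2B\varepsilon/m$ of $F(x_0)-F(u)$.
   - By Lemma 14(2), this is within $2\varepsilon/m$ of $F^*(x_0)-F(u)$.
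   - By Lemmas 17 and 14(1), this is within $30\eta\ell+\eta$ of $\omega$.

4. For a loose subtree $t'$ with $\ell\ge1$ nodes, $\nu(t')$ is within $\eta$ of $F^*(t')$, which is within $30\eta\ell+\eta$ of $\omega$.

We charge the additional $\eta$ of a segment to its entry node. Then all terms that contain $\eta$ add up to at most $32\eta\cdot\mathrm{size}(t)=\gamma\cdot\mathrm{size}(t)$. The other terms of a segment of type $C$ add up to $((r+4)B+2)\varepsilon/m(C)$. By (6), and since there are at most $n$ components, all terms without $\eta$ add up to at most

$$B\varepsilon+n\big((r+4)B+2\big)\varepsilon\le16(r+6)n^3\varepsilon\le112rn^3\varepsilon .\tag{8}$$

This is less than $\Delta$, so $t$ is not a counterexample. □

**Theorem 19.** *With probability at least $1/2$, an attempt returns a wta. Every returned wta has at most $n$ states and is $(\Delta,\gamma)$-close to $\psi$.*

*Proof.* The second claim holds because larger hypotheses are never submitted and the teacher has approved $H$.

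With probability at least $3/4$, none of the first $n$ applications of Lemma 12 produces an unsound test. In that event, Lemma 10 and $1\le\mathrm{card}(E)\le n$ leave room for at most $n-1$ conflicts. So all tests are sound, and there are at most $n$ phases.

At most $4n^8$ samples are drawn. With probability at least $1-4n^8\cdot n\beta=3/4$, all of them are good.

Suppose that both events occur. By Lemma 16, no hypothesis has more than $n$ states. By Lemmas 16 and 18, every round that neither returns nor finds a conflict increases the potential. A phase thus has at most $n^3+2n^7+1\le4n^7$ rounds. Hence the attempt returns within $4n^8$ rounds. □

## 5 An example

We run the learner on the series of Example 4 with $n=2$ and $\gamma=\lambda/5$. Then $\eta=\lambda/160$, and a single state does not suffice. We assume that all samples are good.

The initial table has $E=\{\alpha\}$. Its only state has width 1 and is narrow, and $\nu=\psi$. Every probe passes, because the two compared values differ by at most $3\varepsilon$. So there is only one phase, and the coarse table never separates A from O.

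Pieces are strings that start with a star. Up to a constant, $F(x)$ is the average coefficient of the strings obtained by replacing the star with one random prefix and appending each of $L$ random suffixes. Let $\pi$ be the fraction of these suffixes that start with b. Then $V(\alpha,{\rm A})-V(\alpha,{\rm O})=\pi\lambda$.

In the first round $Y=\{\Box\}$, so all distances are 0 and $H$ has one state. The teacher refutes it, say by a string that contains both letters after its first position. EXAMINE adds the proper suffixes of this string to $Y$.

Now take two pieces on which $M$ reaches A and O, respectively. Their values of $F^*(y[x])-F^*(x)$ differ by $\pi\lambda$ if $y$ starts with a, and by $(1-\pi)\lambda$ if $y$ starts with b. In every later round, whatever $\pi$ is, their distance is thus at least $\lambda/2-4\eta=76\eta$. The two states have become visible, although $\lambda$ may be far smaller than $\varepsilon$.

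Suppose that the random prefix of the second round leads to O. Then $*{\rm a}$ is added to $U$. If the prefix of the third round leads to A, then $*$ and $*{\rm a}$ have the same state in $M$, and $P$ is a singleton again. This is why we count reached triples instead of states. That round adds $*{\rm b}$, and afterwards $U$ covers both states for either prefix.

The next hypothesis has two states and the unary transitions of $M$. Their weights are those of $M$, pushed by $V$, up to $2\eta$ each. Its error is at most $2\lambda+\varepsilon+2\eta\cdot\mathrm{size}(t)$, and the teacher approves it.

## 6 Complexity analysis

Let $s$ bound the size of the counterexamples. We measure the automaton by $\mathrm{card}(\Sigma)n^r$, which bounds the size of a complete transition table. In contrast to [10], we do not exploit sparse tables.

**Proposition 20.** *An attempt asks at most $4n^8$ equivalence queries and runs in time polynomial in $\mathrm{card}(\Sigma)n^r$, $s$, and $K$.*

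*Proof.* There are at most $4n^8$ rounds and at most $n$ phases. The trees of $E$ share a dag with at most $n$ nodes, and the $Z_e$ and $g_e$ have dags of size $\mathcal O(nK)$.

A round adds at most one piece to $U$, which needs one new dag node, or at most $s$ contexts to $Y$. Each of these contexts has a dag with at most $s+\mathrm{card}(U)+1$ nodes. The pool has at most

$$\mathrm{card}(Y)\cdot\big(\mathrm{card}(U)+\mathrm{card}(\Sigma)(\mathrm{card}(U)+1)^r\big)$$

elements. Since $n\ge2$, this is polynomial in the stated parameters, and so is $L$. Every tree built in Definition 13 or in EXAMINE is composed of $\mathcal O(L+1)$ objects of the above sizes.

A test is evaluated by at most two coefficient queries. Their multi-contexts are composed of at most $n$ multi-contexts from Lemma 10 and at most one from a probe. Since $U$ and $Y$ are reset in every phase, the sizes do not compound from phase to phase. All remaining steps are searches through the pool or through a transition table. □

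By Theorem 19, the expected number of attempts is at most 2. We obtain our first main result.

**Theorem 21.** *Let $\psi$ be any tree series to which some deterministic wta with at most $n$ states is $(\varepsilon,0)$-close, and let $\gamma>0$. The learner returns a deterministic wta with at most $n$ states that is $(300rn^3\varepsilon,\gamma)$-close to $\psi$. In expectation, it asks $\mathcal O(n^8)$ equivalence queries and runs in time polynomial in $\mathrm{card}(\Sigma)n^r$, $s$, and $\lceil\varepsilon/\gamma\rceil$.*

For instance, $\gamma=\varepsilon/S$ gives an error of at most $301rn^3\varepsilon$ on all trees of size at most $S$. Only the running time depends on $S$. For real weights, some restriction of this kind is needed.

**Proposition 22.** *For every $\varepsilon>0$ and every finite $\Delta$, no learner achieves $\gamma=0$ for all series that are within $\varepsilon$ of a one-state wta with real weights.*

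*Proof.* For real $\lambda$, let $\psi_\lambda(t)=\varepsilon\lfloor\lambda\cdot\mathrm{size}(t)/\varepsilon\rfloor$. All answers for these series come from one countable set, and a terminating run makes finitely many random choices, each from a finite range. So the learner has only countably many possible outputs. Each output is at bounded distance from at most one $\psi_\lambda$. □

If the weights are discrete, then this obstacle disappears.

**Theorem 23.** *Let $\varepsilon\ge1$, and suppose that some deterministic wta with at most $n$ states and integer transition weights is $(\varepsilon,0)$-close to $\psi$. With equivalence queries for $\gamma=0$, we can learn a deterministic wta with at most $n$ states that is $(300rn^3\varepsilon,0)$-close to $\psi$. In expectation, this takes $\mathcal O(n^8)$ equivalence queries and time polynomial in $\mathrm{card}(\Sigma)n^r$, $s$, and $\varepsilon$.*

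*Proof.* Run the learner with $\eta=1/(32n)$, so that $K\le33n\varepsilon$, and add a rounding step after Line 5 of Algorithm 1. For every live state $e$, choose an offset $\xi_e\in\{j/(n+1)\mid j\in[0,n]\}$ such that $F(x)+\xi_e$ is at distance greater than $\eta$ from $\mathbb Z$ for all $x\in\Pi$ with $R(x)=e$. Abandon the attempt if there is no such offset.

For a good sample an offset exists. Indeed, $h$ takes integer values. If $\xi$ is unsuitable, then $V(e,q)+\xi$ is therefore within $2\eta$ of $\mathbb Z$ for some $q\in Q$. Since $4\eta<1/(n+1)$, each $q$ excludes at most one of the $n+1$ candidates.

Let $\bar F(x)=\lfloor F(x)+\xi_{R(x)}\rfloor$ on the pool. We use $\bar F$ instead of $F$ in the distances and in Definition 15. For every piece $x$, let

$$\bar F^*(x)=h(\hat x)+\lfloor V(R(x),\delta(\hat x))+\xi_{R(x)}\rfloor .$$

By the choice of the offsets, $\bar F=\bar F^*$ on the pool. Moreover, $|\bar F^*-F^*|<1$ on all pieces.

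The proofs of (5) and of Lemmas 16 and 17 use only the form of $F^*$ and its distance from $F$ on the pool. So they hold for $\bar F$ and $\bar F^*$. Now each $\rho_i$ is an integer of absolute value at most $30\eta<1$, and hence $\rho_i=0$. Equation (7) becomes $\omega=\bar F^*(x_0)-\bar F^*(u)$ for a segment, and $\omega=\bar F^*(x_0)$ for a loose subtree.

In the proof of Lemma 18, the last step of Item 3 now costs at most $2+\eta\le3$, and Item 4 costs at most $1+\eta\le2$. All other estimates are unchanged. By (6) there are at most $nK$ segments, and so there are at most $rnK$ loose subtrees. Together with (8), the total error is at most

$$112rn^3\varepsilon+(3+2r)nK\le112rn^3\varepsilon+165rn^2\varepsilon\le\Delta .$$

Thus Lemma 18 holds with $\gamma=0$. Theorem 19 and Proposition 20 follow as before. □

In Theorem 23, the returned wta stays within a constant of $M$ on the whole support. It therefore reproduces every asymptotic growth rate of $M$ exactly, even if the noise is much larger than all transition weights.

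Finally, [10, Sect. 4] mentions replacing equivalence queries by finitely many tests but does not pursue this. The conversion of Angluin [1] applies to our learner.

**Corollary 24.** *Let $0<\zeta<1$. In Theorems 21 and 23, the equivalence queries can be replaced by independent samples from any distribution on trees of size at most $s$. With probability at least $1-\zeta$, the counterexamples to the returned wta then have total probability at most $\zeta$. The expected running time is polynomial in the same parameters and $1/\zeta$.*

*Proof.* Answer the $i$th equivalence query by comparing $H$ with $\psi$ on $\lceil\zeta^{-1}\ln(2^i/\zeta)\rceil$ sampled trees. Every reported counterexample is genuine, so the progress argument is unaffected. If the counterexamples to the $i$th hypothesis have total probability greater than $\zeta$, then it is approved with probability at most $\zeta2^{-i}$. Summing over $i$ proves the claim. □

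We have not optimized the exponents. We also do not know how far the factor $n^3$ in the error can be lowered, in particular if the learner may use polynomially more states than $M$.

## References

1. Dana Angluin. Learning regular sets from queries and counterexamples. *Inform. and Comput.*, 75(2):87–106, 1987.
2. Robert Brooks. Some remarks on bounded cohomology. In *Riemann Surfaces and Related Topics*, volume 97 of Ann. of Math. Studies, pages 53–63. Princeton University Press, 1981.
3. Frank Drewes and Johanna Högberg. Query learning of regular tree languages: How to avoid dead states. *Theory of Comput. Syst.*, 40(2):163–185, 2007.
4. Frank Drewes and Heiko Vogler. Learning deterministically recognizable tree series. *J. Autom. Lang. Combin.*, 12(3), 2007.
5. Andrew Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*, 5(3), 2013.
6. Noah Golowich, Allen Liu, and Abhishek Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.
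7. Amaury Habrard and Jose Oncina. Learning multiplicity tree automata. In *Proc. 8th Int. Colloquium Grammatical Inference*, volume 4201 of LNAI, pages 268–280. Springer, 2006.
8. Russell Impagliazzo, Rex Lei, Toniann Pitassi, and Jessica Sorrell. Reproducibility in learning. In *Proc. 54th ACM Symp. Theory of Computing*, 2022.
9. Igor Khmelnitsky, Serge Haddad, Lina Ye, et al. Analyzing robustness of Angluin's L\* algorithm in presence of noise. arXiv:2209.10315, 2022.
10. Andreas Maletti. Learning deterministically recognizable tree series — revisited. In *Proc. 2nd Int. Conf. Algebraic Informatics*, volume 4728 of LNCS, pages 218–235. Springer, 2007.
11. Ines Marušić and James Worrell. Complexity of equivalence and learning for multiplicity tree automata. *J. Mach. Learn. Res.*, 16:2465–2500, 2015.
12. Jakub Michaliszyn and Jan Otop. Approximate learning of limit-average automata. In *Proc. 30th Int. Conf. Concurrency Theory*, 2019. arXiv:1906.11104.
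13. Clemente Pasti et al. An L\* algorithm for deterministic weighted regular languages. arXiv:2411.06228, 2024.
14. Mingda Qiao and Gregory Valiant. A theory of selective prediction. In *Proc. 32nd Conf. Learning Theory*, 2019.
15. Ehud Y. Shapiro. *Algorithmic Program Debugging*. MIT Press, 1983.
16. Gail Weiss, Yoav Goldberg, and Eran Yahav. Learning deterministic weighted automata with queries and counterexamples. In *Advances in Neural Information Processing Systems 32*, 2019. arXiv:1910.13895.
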